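# A short proof that the binary reduced row echelon form solves subspace segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the columns of a matrix $\mathbf W$ be generic samples from independent subspaces of $\mathbb R^D$. Aldroubi and Sekmen proved that the zero pattern of the reduced row echelon form of $\mathbf W$ determines the clusters and their dimensions. This note derives their full theorem from one inclusion of supports and one chain of inequalities, using each hypothesis once. Their principal angle bounds for noisy data also receive a short proof, which gives a stronger estimate.

*Keywords:* Subspace segmentation; Reduced row echelon form; Principal angles

## 1. Introduction

Feature trajectories of several rigid objects, and images of several faces under varying light, are commonly modeled by a union of subspaces $\mathscr U=\bigcup_{l=1}^M S_l\subset\mathbb R^D$. Given only a matrix $\mathbf W=[w_1\ \cdots\ w_N]$ with columns in $\mathscr U$, one wants to recover

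1. the number $M$,
2. the dimensions $d_l=\dim S_l$,
3. orthonormal bases of the subspaces,
4. the subspace containing each column.

Gear [5] proposed row reduction for this purpose in motion segmentation. Aldroubi and Sekmen proved that it solves all four tasks for generic data from independent subspaces [1, Theorem 3.7]. This is the main theorem of their paper. Related methods use the shape interaction matrix [4], sparse representations [6], basis factorizations [2] and CUR decompositions [3]. The last two treat more general factorizations, through block diagonal structure, graph connectivity and matrix powers.

The theorem also has a classical interpretation in matroid theory. The columns represent a direct sum of uniform matroids, and the echelon form records the fundamental circuits of the pivot basis [7, Sections 4.2 and 6.4]. Krogdahl [8] showed that fundamental circuits determine the components of any matroid; see [9] for recent algorithms. None of these results is assumed below.

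### 1.1. Paper contributions

- Section 2 proves [1, Theorem 3.7] in full. The original proof first establishes how the pivots are distributed among all the subspaces, and then studies the coefficients. Here a single non-pivot column is examined. The chain (2) gives its support, the number of pivots in its subspace and the dimension of that subspace at once. Remark 2.6 compares the proofs.
- Section 3 proves the principal angle bounds [1, Theorem 3.9, Corollary 3.10, Theorem 3.11] from one norm inequality. It avoids the determinants, QR factorizations and spectral lemma used in [1]. It also improves the exponent $1/D$ in the product bound to $1/\min(d_i,D-d_i)$.

## 2. Subspace segmentation for noiseless data

### 2.1. The segmentation theorem

Write $x(k)$ for the $k$th entry of a vector $x$, and put $\operatorname{supp}x=\{k:x(k)\ne0\}$. Let $e_1,\dots,e_D$ be the standard basis, and let $\mathbf 1_K=\sum_{k\in K}e_k$. Columns of a matrix are counted by position.

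**Definition 2.1.** The subspaces $S_1,\dots,S_M$ are *independent* if $\dim\sum_l S_l=\sum_l\dim S_l$. Equivalently, $S_l\cap G_l=\{0\}$ for every $l$, where $G_l=\sum_{m\ne l}S_m$.

**Definition 2.2.** The data is *generic* for $S_l$ if more than $d_l$ columns of $\mathbf W$ lie in $S_l$ and any $d_l$ of these are a basis of $S_l$.

For generic data, a linearly dependent family of columns in $S_l$ therefore has more than $d_l$ members.

**Definition 2.3.** The *binary reduced row echelon form* $\operatorname{Brref}(\mathbf W)=[b_1\ \cdots\ b_N]$ is obtained by replacing every nonzero entry of $\operatorname{rref}(\mathbf W)$ by $1$.

**Theorem 2.4** (Aldroubi and Sekmen). *Let $S_1,\dots,S_M$ be nonzero independent subspaces of $\mathbb R^D$. Suppose that the columns of $\mathbf W$ lie in their union and are generic for each subspace. Let $b_j$ be a non-pivot column of $\operatorname{Brref}(\mathbf W)$, and let $S_l$ be the subspace containing $w_j$. Then:*

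1. *For a pivot column $b_i$, we have $\langle b_i,b_j\rangle=1$ if and only if $w_i\in S_l$.*
2. *$\dim S_l=\|b_j\|_1$.*
3. *For any $p$, we have $w_p\in S_l$ if and only if $b_p=b_j$ or $\langle b_p,b_j\rangle=1$.*

The resulting procedure is a condensed form of [1, Algorithm 2].

> **Algorithm 1.** Segmentation of noiseless data.
>
> 1. Compute $\operatorname{Brref}(\mathbf W)$ and list its distinct non-pivot columns.
> 2. For each listed vector $b$, output the cluster $\{w_p:\langle b_p,b\rangle>0\}$ and the dimension $\|b\|_1$.
> 3. In each cluster, orthonormalize the data columns that occupy pivot positions.

**Corollary 2.5.** *Under the hypotheses of Theorem 2.4, Algorithm 1 returns exactly the $M$ true clusters, with the dimension and an orthonormal basis of each subspace.*

### 2.2. Proof of Theorem 2.4

Write $\operatorname{rref}(\mathbf W)=E\mathbf W$ with $E$ invertible. Applying $E$ to the data and to the subspaces affects neither the hypotheses nor the conclusions, so we may assume $\mathbf W=\operatorname{rref}(\mathbf W)$. The pivot columns are then $e_1,\dots,e_r$, every column lies in their span, and $b_p=\mathbf 1_{\operatorname{supp}w_p}$. Put $K_m=\{k\le r:e_k\in S_m\}$.

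If $w_p\in S_m$, independence gives

$$
w_p-\sum_{k\in K_m}w_p(k)e_k=\sum_{k\le r,\ k\notin K_m}w_p(k)e_k\ \in\ S_m\cap G_m=\{0\}.
$$

The same trivial intersections make the sets $K_m$ disjoint. Thus each subspace has its own set of rows:

$$
w_p\in S_m\quad\Longrightarrow\quad\operatorname{supp}w_p\subset K_m. \tag{1}
$$

The non-pivot column $w_j$ and the pivot columns $e_k$ with $k\in\operatorname{supp}w_j$ form a dependent family in $S_l$. By genericity this family has more than $d_l$ members. Hence

$$
d_l\ \le\ |\operatorname{supp}w_j|\ \le\ |K_l|\ \le\ d_l, \tag{2}
$$

where the second inequality is (1), and the third holds because the $e_k$ with $k\in K_l$ are linearly independent vectors of $S_l$. So $b_j=\mathbf 1_{K_l}$ and $\|b_j\|_1=d_l$, which is part 2.

Parts 1 and 3 can now be read off. A pivot column $w_p\in S_l$ has $\langle b_p,b_j\rangle=1$. A non-pivot column $w_p\in S_l$ has $b_p=\mathbf 1_{K_l}=b_j$, since (2) applies to it as well. A column $w_p\notin S_l$ has $\langle b_p,b_j\rangle=0$ by (1), and so also $b_p\ne b_j$. $\square$

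**Proof of Corollary 2.5.** Each $S_l$ contains more than $d_l$ columns, while pivot columns are linearly independent. So each $S_l$ contains a non-pivot column. By the proof above, the listed vectors are exactly $\mathbf 1_{K_1},\dots,\mathbf 1_{K_M}$, and $\langle b_p,\mathbf 1_{K_l}\rangle>0$ exactly when $w_p\in S_l$. This cluster has $|K_l|=d_l$ pivot columns, which are therefore a basis of $S_l$. $\square$

**Remark 2.6.** The proof in [1] is also elementary, and it has three stages:

- It establishes that the pivot columns include exactly $d_m$ points of every $S_m$.
- It derives a factorization $\mathbf W=UR$ using a column permutation and block elimination.
- It proves the three assertions separately, returning to independence and genericity for each.

Here the first stage is a consequence of (2) rather than a prerequisite. The second is unnecessary because the reduced matrix is itself treated as the data. The third collapses to the identity $b_j=\mathbf 1_{K_l}$.

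A proof through matroids must identify the circuits of a direct sum and show that the relation displayed by a non-pivot column is a *minimal* dependence. The chain (2) needs only that it is a dependence.

The argument for (1) is the standard use of independence in subspace clustering, as in [6], and is not new. The saving comes from applying it before anything is known about the number of pivots, and then closing with (2).

**Remark 2.7.** The proof of Theorem 2.4 uses genericity only for $S_l$. All three conclusions therefore hold for that subspace even when the remaining data is degenerate or fails to span the other subspaces.

## 3. Bounds for noisy data

### 3.1. Principal angles and the smallest singular value

The perturbation analysis in [1] depends on the smallest singular value $\sigma_{\min}(A)$ of the matrix $A$ of pivot columns. Small angles between the subspaces force this value to be small.

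Let the columns of $Q_F$ and $Q_G$ be orthonormal bases of subspaces $F$ and $G$, with $n=\dim F\le\dim G$. The *principal angles* $0\le\theta_1\le\dots\le\theta_n\le\pi/2$ are the angles whose cosines are the singular values of $Q_F^tQ_G$. Write $\theta_j(S_i)$ for the principal angles between $S_i$ and $G_i$.

**Theorem 3.1.** *Let $\mathbb R^D=S_1\oplus\dots\oplus S_M$, with $M\ge2$ and each $S_i$ nonzero. Let $A=[a_1\ \cdots\ a_D]$ be invertible, with unit columns in $\bigcup_i S_i$. Fix $i$, and put $n=\min(d_i,D-d_i)$ and $\theta_j=\theta_j(S_i)$. Then*

$$
\sigma_{\min}^2(A)\ \le\ \frac{n}{\sum_{j=1}^n(\sin\theta_j)^{-2}}
\ \le\ \Big(\prod_{j=1}^n\sin^2\theta_j\Big)^{1/n}
\ \le\ \Big(\prod_{j=1}^n\sin^2\theta_j\Big)^{1/D}. \tag{3}
$$

Minimizing the last expression over $i$ gives [1, Theorem 3.9]. In the degenerate case $n=0$, the product in that theorem is empty, and the bound is just $\sigma_{\min}(A)\le\|a_1\|_2=1$.

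**Corollary 3.2.** *In the setting of Theorem 3.1,*

$$
\sigma_{\min}^2(A)\le\min_i\big(2(1-\cos\theta_1(S_i))\big)^{1/D}. \tag{4}
$$

*If $\mathbf W$ has unit columns in $\bigcup_iS_i$, then (3) and (4) hold for every invertible matrix formed from $D$ of its columns. They therefore bound the supremum of $\sigma_{\min}^2$ over all such matrices.*

This contains [1, Corollary 3.10 and Theorem 3.11], where the constant is $4$ in place of $2$.

**Remark 3.3.** The statement of [1, Theorem 3.11] does not repeat the normalization of the columns, but it must be understood there. Scaling $\mathbf W$ scales the singular values and leaves the angles fixed.

**Remark 3.4.** For two lines in $\mathbb R^2$ at angle $\theta$, one has $\sigma_{\min}^2(A)=1-\cos\theta$. The first bound in (3) is $\sin^2\theta$, which has the correct order as $\theta\to0$. The last bound is $\sin\theta$.

### 3.2. Proof of Theorem 3.1

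Label $S_i$ and $G_i$ as $F$ and $G$, in such an order that $\dim F=n$. Put $Z=(I-Q_GQ_G^t)Q_F$. This matrix is injective because $F\cap G=\{0\}$. Hence

$$
H:=Z^tZ=Z^tQ_F=I_n-(Q_F^tQ_G)(Q_F^tQ_G)^t
$$

is invertible, and its eigenvalues are the numbers $\sin^2\theta_j$. The matrix $Y=ZH^{-1}$ satisfies

$$
Y^tQ_F=I_n,\qquad Y^tQ_G=0,\qquad Y^tY=H^{-1}.
$$

So $Y^t$ preserves lengths on $F$ and vanishes on $G$. At most $n$ columns of $A$ lie in $F$, and the rest lie in $G$. Since $AA^t-\sigma_{\min}^2(A)I$ is positive semidefinite,

$$
\sigma_{\min}^2(A)\sum_{j=1}^n\frac1{\sin^2\theta_j}
=\sigma_{\min}^2(A)\operatorname{tr}(Y^tY)
\le\operatorname{tr}(Y^tAA^tY)
=\sum_{k=1}^D\|Y^ta_k\|_2^2\le n .
$$

This is the first inequality in (3). The second is the inequality between the harmonic and geometric means. The third holds because the product is at most $1$ and $n\le D$. $\square$

**Proof of Corollary 3.2.** For (4), combine (3) with $\prod_j\sin^2\theta_j\le\sin^2\theta_1\le2(1-\cos\theta_1)$. Every invertible matrix formed from $D$ columns of $\mathbf W$ satisfies the hypotheses of Theorem 3.1, which gives the rest. $\square$

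**Remark 3.5.** The matrix $Q_FY^t$ is the projection onto $F$ along $G$. The relation between such projections and principal angles is classical [10]. Demmel [11] used angles and projection norms to study the conditioning of matrices whose column blocks span prescribed subspaces. The determinant proof in [1] can also be shortened with the volume formula for the product of principal sines [12]. That route still uses Hadamard's inequality and gives the exponent $1/D$.

## References

[1] A. Aldroubi, A. Sekmen, Reduced row echelon form and non-linear approximation for subspace segmentation and high-dimensional data clustering, Appl. Comput. Harmon. Anal. 37 (2014) 271–287.

[2] A. Aldroubi, A. Sekmen, A.B. Koku, A.F. Cakmak, Similarity matrix framework for data from union of subspaces, Appl. Comput. Harmon. Anal. 45 (2018) 425–435.

[3] A. Aldroubi, K. Hamm, A.B. Koku, A. Sekmen, CUR decompositions, similarity matrices, and subspace clustering, arXiv:1711.04178, 2017.

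[4] J. Costeira, T. Kanade, A multibody factorization method for independently moving objects, Int. J. Comput. Vis. 29 (1998) 159–179.

[5] C.W. Gear, Multibody grouping from motion images, Int. J. Comput. Vis. 29 (1998) 133–150.

[6] E. Elhamifar, R. Vidal, Sparse subspace clustering, in: IEEE Conference on Computer Vision and Pattern Recognition, 2009, pp. 2790–2797.

[7] J. Oxley, Matroid Theory, 2nd edition, Oxford University Press, 2011.

[8] S. Krogdahl, The dependence graph for bases in matroids, Discrete Math. 19 (1977) 47–59.

[9] M. Aprile, R. Ronco, Matroid connectedness and component decomposition: breaking the quadratic barrier, arXiv:2611.23624, 2026.

[10] S.N. Afriat, Orthogonal and oblique projectors and the characteristics of pairs of vector spaces, Proc. Cambridge Philos. Soc. 53 (1957) 800–816.

[11] J. Demmel, The condition number of equivalence transformations that block diagonalize matrix pencils, SIAM J. Numer. Anal. 20 (1983) 599–610.

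[12] J. Miao, A. Ben-Israel, On principal angles between subspaces in $\mathbb R^n$, Linear Algebra Appl. 171 (1992) 81–98.
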